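# The exact order of the minimax regret in elastic job scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartite network has $K$ job schedulers and $M$ servers. Each scheduler chooses the size and the server of every job it receives. A completed job earns an unknown concave function of its size, which is then observed with noise. Fu and Modiano obtained regret $\tilde O(\sqrt T)$ over $T$ slots, with a large polynomial dependence on the size of the network. We give a policy with regret $O(K\sqrt T)$ on every network. The bound has no logarithmic factor and does not depend on $M$. The policy does not use the horizon, and all servers work First-Come-First-Served. We also prove a matching lower bound: for all $K\ge2$, $M$ and $T$, the minimax regret is $\Theta(\min\{K\sqrt T,MT\})$. For each topology that satisfies a Hall-type contention condition, we determine the minimax regret up to constants by a minimum-cut formula.

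*Keywords:* Queueing networks; Job scheduling; Bandit convex optimization; Minimax regret

## 1. Introduction

In many computing systems the scheduler decides how long a job runs as well as where it runs. A model-training job, for example, can be stopped after any number of iterations, and further iterations have diminishing value [2]. Such jobs are called *elastic*. The value of extra service is usually unknown, so the scheduler has to learn it from completed jobs while those jobs compete for the servers.

Fu and Modiano [1] formulated this problem for $K$ job classes and $M$ servers. Their main theorem gives regret $\tilde O(\sqrt T)$. Their policy runs the convex bandit algorithm of [3] in dimension $K$. The guarantee of that algorithm carries a factor $K^{16}$, and the reduction adds polynomial factors in $K$ and $M$. They asked whether the separability of the objective allows a better dependence on $K$.

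Later results on convex bandits do not determine the optimal rate. General algorithms now achieve $\tilde O(d^{3/2}\sqrt T)$ in dimension $d$ [4–6], but no general guarantee can be below order $d^{4/3}\sqrt T$ [7]. One could instead run a one-dimensional adversarial algorithm for each class and use queue lengths as prices. The best guarantee for such an algorithm is of order $\sqrt{T\log T}$ [8].

We determine the rate up to constants that depend only on the bounds for sizes, rates, noise and slopes. There are two contributions.

First, we propose a policy with regret $O(K\sqrt T)$ on every network, simultaneously for all $T\ge1$ (Theorem 2). The model is that of [1], including the feedback delay caused by queueing. The policy needs neither the horizon nor the priority service used in [1].

Second, let $S(A)$ be the set of servers adjacent to a set $A$ of schedulers in the network $G$, and define
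$$\Gamma(G,T)=\min_{A\subseteq\{1,\dots,K\}}\Big\{(K-|A|)\sqrt T+|S(A)|\,T\Big\}.$$
We show that the minimax regret on $G$ is always $O(\Gamma(G,T))$. It is $\Omega(\Gamma(G,T))$ whenever every set of servers is adjacent to at least twice as many schedulers (Theorem 3). The worst case over networks is therefore $\Theta(\min\{K\sqrt T,MT\})$ for all $K\ge2$, $M$ and $T$ (Corollary 2).

The main difficulty is that each class faces prices that move with the decisions of the other classes. We handle this through the choice of comparator. We construct equilibrium prices at which every class takes the *midpoint* of its interval of near-optimal sizes. Against this comparator, only $O(s+1)$ distinct sizes can be charged an error of order $2^s/\sqrt T$, whatever path the prices follow. The costs of learning these sizes form a convergent series, so no logarithm appears.

Section 2 states the model, and Section 3 bounds the regret of an arbitrary policy. Section 4 describes the utility estimates. Section 5 presents and analyzes the policy, and Section 6 gives the lower bound. Section 7 discusses related work, and Section 8 concludes. The longer proofs are in the appendices.

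## 2. Model and problem formulation

### 2.1. System model

We use the model of [1]. A bipartite graph $G$ joins each scheduler $k\in\{1,\dots,K\}$ to a nonempty set $S_k\subseteq\{1,\dots,M\}$ of servers. In slot $t$, scheduler $k$ receives $a_k(t)$ jobs of class $k$, and server $m$ offers $c_m(t)$ units of service. The vectors $(a(t),c(t))$ are i.i.d. over slots, with
$$1\le a_k(t),\,c_m(t)\le C,\qquad \mathbb E\,a_k(t)=\lambda_k,\qquad \mathbb E\,c_m(t)=\mu_m.$$

An arriving job $j$ of class $k_j$ is given a size $x_j\in[0,B]$ and is sent to a server in $S_{k_j}$. Let $I_m(t)$ be the total size sent to server $m$ in slot $t$. The workloads satisfy $Q_m(1)=0$ and
$$Q_m(t+1)=[Q_m(t)+I_m(t)-c_m(t)]^+.$$

Each utility function $f_k:[0,B]\to[0,C]$ is concave, nondecreasing and $L$-Lipschitz, with $f_k(0)=0$. When job $j$ completes, it earns $f_{k_j}(x_j)$, and the value $f_{k_j}(x_j)+\xi_j$ is observed. The noise variables have mean zero and satisfy $|\xi_j|\le C$. They are independent of each other and of the arrivals and services.

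### 2.2. Problem formulation

An *admissible* policy knows $G,B,C,L$, and may know $T$. It does not know the utilities or the rates. In slot $t$ it sees the arrivals up to slot $t$, the services before slot $t$, and the observations from jobs completed before slot $t$. Let $U(\pi,T)$ be the utility of the jobs that policy $\pi$ completes in slots $1,\dots,T$.

**Definition 1 (Regret).** The regret of $\pi$ is
$$R(\pi,T)=\sup_{\pi^*}\mathbb E\,U(\pi^*,T)-\mathbb E\,U(\pi,T),$$
where $\pi^*$ ranges over all policies, admissible or not. The minimax regret $R^*(G,T)$ is the infimum over admissible $\pi$ of the supremum of $R(\pi,T)$ over all instances on $G$.

We write $\kappa_0,\kappa_1,\kappa_2$ for absolute constants and put
$$C_1=(1+B)C^{3/2}+LBC(B+C^2).$$
Unless stated otherwise, $\sum_j$ runs over the jobs that arrive in slots $1,\dots,T$.

## 3. General upper bound on the regret

For a utility $f$ and a price $p\ge0$, define the best net utility and the *gap* of a size $x$ by
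$$f^*(p)=\max_{x\in[0,B]}\{f(x)-px\}\ge0,\qquad \gamma_p(x)=f^*(p)-f(x)+px.$$
The function $\gamma_p$ is continuous and convex, with minimum zero. For any two prices and any two sizes,
$$\gamma_p(x)-\gamma_p(y)=\gamma_q(x)-\gamma_q(y)+(p-q)(x-y).\tag{1}$$
We write $\gamma^k_p$ for the gap of $f_k$.

### 3.1. Upper bound on the optimal utility

Given server prices $\nu\in\mathbb R_+^M$, let
$$q_k=\min_{m\in S_k}\nu_m,\qquad \Psi(\nu)=\sum_k\lambda_kf_k^*(q_k)+\sum_m\nu_m\mu_m.$$

**Proposition 1.** *Every policy satisfies $\mathbb E\,U(\pi,T)\le T\Psi(\nu)$.*

**Proof.** A class-$k$ job of size $x$ completed at server $m$ earns at most $f_k^*(q_k)+\nu_mx$. An unfinished job earns $0\le f_k^*(q_k)$. The sizes completed at server $m$ sum to at most $\sum_{t\le T}c_m(t)$. Sum over the jobs and take expectations. □

### 3.2. A centered equilibrium

Fix $\varepsilon>0$. The set $\{x\in[0,B]:\gamma_q(x)\le\varepsilon\}$ is an interval of positive length. We call its midpoint the *$\varepsilon$-center* of $f$ at price $q$. A *routing* $\alpha$ gives each class $k$ a probability vector $(\alpha_{km})_m$ supported on $S_k$.

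**Lemma 1.** *There are prices $\nu\in[0,2L]^M$ and a routing $\alpha$ with the following properties. Let $u_k$ be the $\varepsilon$-center of $f_k$ at $q_k$, and let $\bar u_k=u_k\mathbf 1\{q_k<2L\}$. Then*

- *(a) $\sum_k\lambda_k\alpha_{km}\bar u_k\le\mu_m$ for every $m$;*
- *(b) $0\le u_k-\bar u_k\le\varepsilon/(2L)$ for every $k$;*
- *(c) $\Psi(\nu)\le\sum_k\lambda_k(f_k(u_k)+\varepsilon)$.*

The proof is in Appendix B.1. From now on $\varepsilon=\sqrt{C/T}$, and $\nu,q_k,\alpha,u_k,\bar u_k$ are given by Lemma 1. These quantities are deterministic and appear only in the analysis.

### 3.3. Decomposition of the regret

Consider any policy, and attach a bounded, possibly random, price $p_j\ge0$ to each job. Define the *sizing regret* and the *pricing regret* by
$$R_{\rm size}=\mathbb E\sum_j\Big[\gamma^{k_j}_{p_j}(x_j)-\gamma^{k_j}_{p_j}(u_{k_j})-\tfrac12\gamma^{k_j}_{q_{k_j}}(x_j)\Big],\qquad R_{\rm price}=\mathbb E\sum_jp_j(u_{k_j}-x_j).$$
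Let $Y$ be the expected total size of the jobs that are unfinished after slot $T$.

**Theorem 1.** *Every policy satisfies*
$$R(\pi,T)\le T\Psi(\nu)-\mathbb E\,U(\pi,T)\le 2R_{\rm size}+2R_{\rm price}+3LY+2KCT\varepsilon.$$

**Proof.** The first inequality follows from Proposition 1. Put
$$\mathcal E=T\Psi(\nu)-\mathbb E\sum_jf_{k_j}(x_j),\qquad \mathcal G=\mathbb E\sum_j\gamma^{k_j}_{q_{k_j}}(x_j).$$
The work sent to server $m$ is at most $\sum_{t\le T}c_m(t)+Q_m(T+1)$. Hence
$$\mathbb E\sum_jq_{k_j}x_j\le T\sum_m\nu_m\mu_m+2LY,$$
and the definition of the gap gives $\mathcal G\le\mathcal E+2LY$.

Next use Lemma 1(c) and the identity $f(u)-f(x)=\gamma_p(x)-\gamma_p(u)+p(u-x)$:
$$\mathcal E\le KCT\varepsilon+\mathbb E\sum_j\big[f_{k_j}(u_{k_j})-f_{k_j}(x_j)\big]=KCT\varepsilon+R_{\rm size}+\tfrac12\mathcal G+R_{\rm price}.$$
Substituting the bound on $\mathcal G$ and rearranging gives $\mathcal E\le2(KCT\varepsilon+R_{\rm size}+R_{\rm price}+LY)$. Finally, $f_k(x)\le Lx$, so the unfinished jobs account for at most $LY$ of expected utility. □

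The term $-\frac12\gamma_q(x_j)$ in $R_{\rm size}$ is essential below. It lets us ignore any error that is small compared with the gap of the chosen size at the equilibrium price.

## 4. Preliminaries

Each scheduler uses only the observations of its own class. Fix a class with utility $f$, and number its jobs $i=1,2,\dots$ in order of dispatch.

For each size $z$, divide the jobs of size exactly $z$, in order of dispatch, into *blocks* of lengths $1,2,4,\dots$. A block is *full* once all its jobs have been dispatched. It is *returned* once all their observations have arrived. For $1\le n\le i$, put
$$\rho_i(n)=2C\sqrt{\frac{\ln(ei/n)}{n}}.$$
This is a confidence radius of the MOSS type [10,11].

When job $i$ is to be sized, let $\bar f_i(z)$ be the mean observation in the longest returned block of size $z$. Let $\operatorname{rad}_i(z)=\rho_i(n)$, where $n$ is the length of that block. If no block of size $z$ has returned, set $\bar f_i(z)=0$ and $\operatorname{rad}_i(z)=\infty$.

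Some of these confidence intervals may fail, so we measure the largest failure. Let $Z_i$ be the maximum of
$$\big[\,|\text{mean noise in the block}|-\rho_i(\text{length of the block})\big]^+$$
over the blocks that are full before job $i$, with $Z_i=0$ if there are none. Then
$$|\bar f_i(z)-f(z)|\le\operatorname{rad}_i(z)+Z_i\qquad\text{for all }z.\tag{2}$$

**Lemma 2.** *Under any deterministic admissible policy, $\mathbb E Z_i\le2C/\sqrt i$.*

The proof is in Appendix B.2.

## 5. The scheduling policy

We call the policy Priced Search with Join-the-Shortest-Queue (PS-JSQ). Its routing component selects a server and quotes a price. Its optimization component converts the price into a size. Ties are broken by a fixed rule.

### 5.1. The optimization component

Let $\mathcal H=\{B2^{-d}:d\in\mathbb Z\}$. For job $i$ and price $p$, put
$$LB(z)=\bar f_i(z)-pz-\operatorname{rad}_i(z),\qquad UB(z)=\bar f_i(z)-pz+\operatorname{rad}_i(z).$$
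Algorithm 1 eliminates subintervals, as in the one-dimensional method of [3]. Because the price changes, it repeats the elimination from $[0,B]$ for every job, using stored data. The nested grids allow different prices to share observations.

**Algorithm 1** Priced Search (input: job index $i$, price $p$)

1. If $p>L$, return $0$. Otherwise set $[l,r]=[0,B]$.
2. Let $h$ be the largest element of $\mathcal H$ with $4h\le r-l$. Let $P=h\mathbb Z\cap(l,r)$, and let $b$ maximize $LB$ over $P$.
3. If $r-l\le B/\sqrt i$, or if $UB(z)\ge LB(b)$ for all $z\in P$, return a point of $P$ with the largest $\operatorname{rad}_i$.
4. Choose $z\in P$ with $UB(z)<LB(b)$. Set $l=z$ if $z<b$, and set $r=z$ otherwise. Go to step 2.

The spacing $h$ never increases, so $l,r\in h\mathbb Z$ and $4h\le r-l\le7h$ in every iteration. Thus $P$ has between three and six points. Each cut multiplies $r-l$ by at most $6/7$, so there are $O(\log(i+1))$ iterations. The point $b$ belongs to the next set $P$, so $LB(b)$ never decreases during a call.

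**Lemma 3.** *Let $0\le p\le L$. Let $x$ be the output of Algorithm 1 and $h$ its final spacing. Then*

- *(a) some $y\in[0,B]$ satisfies $|x-y|\le6h$ and $\gamma_p(y)\le12Z_i$;*
- *(b) $\gamma_p(x)\le8\operatorname{rad}_i(x)+12Z_i+L\cdot B/\sqrt i$.*

The proof is in Appendix B.3.

### 5.2. The routing component

Workloads serve as prices, as in dual and drift-plus-penalty control [13,14]. We update them after each job, so each job sees the work already sent in the same slot.

**Algorithm 2** The PS-JSQ Policy

At the start of slot $t$, set $W_m=Q_m(t)$ for all $m$. For each arriving job $j$ in turn:

1. Choose $m\in\arg\min_{m'\in S_{k_j}}W_{m'}$, and set $p_j=LW_m/\sqrt t$.
2. Obtain $x_j$ from Algorithm 1, using price $p_j$ and the data of class $k_j$.
3. Send the job to server $m$, and add $x_j$ to $W_m$.

All servers work First-Come-First-Served.

**Lemma 4.** *Let $D=\lfloor C\rfloor\lceil\sqrt T+B\rceil\le C(B+2)\sqrt T$. Under PS-JSQ,*

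- *(a) $W_m\le\sqrt t+B$ throughout slot $t$, and hence $p_j\le L(1+B)$;*
- *(b) if job $i$ of a class has positive size and arrives by slot $T$, its observation is available when job $i+D$ of that class is sized;*
- *(c) $Y\le KBD$.*

**Proof.** Positive work is added only when $p_j\le L$, that is, when $W_m\le\sqrt t$. This gives (a) by induction. Since $c_m(t)\ge1$, a job of positive size that arrives by slot $T$ finishes within $\lceil\sqrt T+B\rceil$ slots, counting its arrival slot. A class receives at most $D$ jobs in that many consecutive slots. This gives (b) and (c). □

### 5.3. Performance analysis

By Theorem 1 and Lemma 4(c), it remains to bound $R_{\rm size}$ and $R_{\rm price}$.

#### 5.3.1. Sizing regret

Fix a class, and drop its index from $f_k,q_k,u_k$. Put $\Lambda=L\cdot B$. For $\varepsilon\le\Delta\le\Lambda$, let $X_\Delta$ be the set of $x\in[0,B]$ for which there exist $p\in[0,L]$, $h\in\mathcal H$ and $y\in[0,B]$ such that
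$$\begin{gathered}x\in h\mathbb Z,\qquad |x-y|\le6h,\qquad \Delta\le\gamma_p(x)\le2\Delta,\\ \gamma_p(y)\le\Delta/2,\qquad \gamma_p(u)\le2\Delta,\qquad \gamma_q(x)\le4\Delta.\end{gathered}\tag{3}$$
This set is deterministic and covers all prices at once. The next lemma is where we use the fact that $u$ is a midpoint.

**Lemma 5.** $|X_\Delta|\le\kappa_0\big(1+\log_2\min\{\Delta/\varepsilon,\ \Lambda/\Delta\}\big)$.

The proof is in Appendix B.4. The first term in the minimum will control the cost of sampling, and the second will control the cost of delay.

**Proposition 2.** *Under PS-JSQ, $R_{\rm size}\le\kappa_1C_1K\sqrt T$.*

**Proof.** Let $N=CT$, so that $\varepsilon=C/\sqrt N$ and the class has at most $N$ jobs by slot $T$. Let the policy continue beyond slot $T$, so that $Z_i$ is defined for every $i$.

Write $e_i=\gamma_{p_i}(x_i)$. The contribution of job $i$ to $R_{\rm size}$ is
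$$e_i-\gamma_{p_i}(u)-\tfrac12\gamma_q(x_i)\le e_i.$$
We have $e_i=0$ if $p_i>L$, and $e_i\le\Lambda$ otherwise. Call a job that arrives by slot $T$ *costly* if its contribution is positive and
$$e_i\ge\varepsilon+48Z_i+2\Lambda/\sqrt i.$$
By Lemma 2, the other jobs contribute in expectation at most
$$N\varepsilon+\sum_{i\le N}\frac{96C+2\Lambda}{\sqrt i}\le(193C+4\Lambda)\sqrt N.$$

We bound the costly jobs on every sample path. Put $\Delta_s=2^s\varepsilon$. A costly job has *level* $s\ge0$ if $\Delta_s\le e_i<2\Delta_s$. Since its contribution is positive, $\gamma_{p_i}(u)\le2\Delta_s$ and $\gamma_q(x_i)\le4\Delta_s$. The point $y$ of Lemma 3(a) has $\gamma_{p_i}(y)\le e_i/4\le\Delta_s/2$. Lemma 3(b) gives $8\operatorname{rad}_i(x_i)\ge e_i/2$. Therefore
$$x_i\in X_{\Delta_s},\qquad \operatorname{rad}_i(x_i)\ge\Delta_s/16.\tag{4}$$

Let $n_s=2^{11}(s+1)4^{-s}N$. If $n_s\le n\le i\le N$, then
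$$\rho_i(n)^2\le\frac{4C^2\ln(eN/n_s)}{n_s}<\frac{8C^2(s+1)}{n_s}=\Big(\frac{\Delta_s}{16}\Big)^2.$$
A size $z>0$ has a full block of length at least $n_s$ after at most $4n_s+1$ uses. By Lemma 4(b), that block has returned $D$ jobs later, and from then on (4) fails for $z$. So at most $4n_s+D$ costly jobs of level $s$ have size $z$.

By Lemma 5, the costly jobs contribute at most
$$\begin{aligned}\sum_{s:\,\Delta_s\le\Lambda}2\Delta_s|X_{\Delta_s}|(4n_s+D)\le{}&2^{14}\kappa_0C\sqrt N\sum_{s\ge0}\frac{(s+1)^2}{2^s}\\&+2\kappa_0D\sum_{s:\,\Delta_s\le\Lambda}\Delta_s\Big(1+\log_2\frac{\Lambda}{\Delta_s}\Big).\end{aligned}$$
The first series equals $12$. Summing the second from its largest level downwards bounds it by $\Lambda\sum_{n\ge0}(n+2)2^{-n}=6\Lambda$.

The class therefore contributes at most an absolute constant times $(C+\Lambda)\sqrt{CT}+\Lambda D$. This quantity is at most $3C_1\sqrt T$. Sum over the $K$ classes. □

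#### 5.3.2. Pricing regret

**Proposition 3.** *Under PS-JSQ, $R_{\rm price}\le4C_1K\sqrt T$.*

The proof, in Appendix A.1, is a quadratic drift argument. It charges all second-order terms to jobs, which removes the dependence on $M$.

Theorem 1, Lemma 4(c), Propositions 2 and 3, and the identity $CT\varepsilon=C^{3/2}\sqrt T$ now give the main result.

**Theorem 2.** *For every network, every instance and every $T\ge1$,*
$$R(\pi^{\rm PS\text{-}JSQ},T)\le T\Psi(\nu)-\mathbb E\,U(\pi^{\rm PS\text{-}JSQ},T)\le\kappa_2C_1K\sqrt T.$$

If the horizon is known, a better bound is available when many classes share few servers.

**Corollary 1.** *For every $G$ and $T$, $R^*(G,T)\le\max\{\kappa_2C_1,LC\}\,\Gamma(G,T)$.*

**Proof.** Let $A$ attain the minimum in $\Gamma(G,T)$. Give size zero to the classes in $A$, and run PS-JSQ on the others. No policy earns more than $LC|S(A)|T$ from the classes in $A$. By the proof of Proposition 1, no policy earns more than $T\Psi(\nu)$ in expectation from the other classes, where $\Psi$ and $\nu$ refer to the network without $A$. Apply Theorem 2 to that network. □

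#### 5.3.3. Remarks

- **Computation.** A job in slot $t$ needs one shortest-queue selection and $O(\log(Ct+1))$ table lookups. Schedulers share no utility data, and the rates are never estimated.
- **Delay.** By Lemma 4, every job of positive size that arrives in slot $t$ finishes within $\lceil\sqrt t+B\rceil$ slots, on every sample path.
- **Constants.** The absolute constants in the proof are large. We make no claim that the dependence on $B,C,L$ is optimal.

## 6. Lower bound on the regret

A lower bound for a given graph requires some competition for service. For example, suppose $B=1$ and every scheduler has $\lceil C\rceil$ private servers. Every job can then be completed at full size, and the minimax regret is zero.

**Definition 2.** A graph is *contended* if every set $S'$ of non-isolated servers is adjacent to at least $2|S'|$ schedulers.

**Theorem 3.** *Let $B\ge1$ and $L_0=\min\{L,1\}$. For every $T\ge1$:*

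- *(a) if $G$ is contended, then $R^*(G,T)\ge\frac{L_0}{240}\Gamma(G,T)$;*
- *(b) for every $G$, $R^*(G,T)\ge\frac{L_0}{240}\big(\Gamma(G,T)-2M\sqrt T\big)$.*

The proof is in Appendix A.2. It uses deterministic arrivals and services, so the loss comes from learning alone.

**Corollary 2.** *Let $B\ge1$. The following hold with constants that depend only on $B,C,L$.*

- *(a) $R^*(G,T)=\Theta(\Gamma(G,T))$ for every contended $G$ and every $T$.*
- *(b) $R^*(G,T)=\Theta(K\sqrt T)$ for every $G$ with $K\ge3M$ and every $T\ge K^2$.*
- *(c) For all $K\ge2$, $M\ge1$ and $T\ge1$, the maximum over graphs with $K$ schedulers and $M$ servers satisfies*
$$\max_GR^*(G,T)=\Theta\big(\min\{K\sqrt T,\ MT\}\big).$$

**Proof.** The upper bounds follow from Corollary 1 and $\Gamma(G,T)\le\min\{K\sqrt T,MT\}$. Theorem 3(a) gives (a). If $T\ge K^2$, then $\Gamma(G,T)=K\sqrt T$, so Theorem 3(b) gives (b).

For (c), join all schedulers to the same $M'=\min\{M,\lfloor K/2\rfloor\}$ servers. This graph is contended, and $\Gamma(G,T)=\min\{K\sqrt T,M'T\}\ge\frac13\min\{K\sqrt T,MT\}$. □

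## 7. Related works

### 7.1. Bandit convex optimization

The dimension dependence of [3] has been reduced to $\tilde O(d^{3/2}\sqrt T)$, first for stochastic losses [4] and then for adversarial losses [5,6]. These results assume a known feasible set and immediate feedback. Rajaraman and Han [7] proved a lower bound of $\Omega(d^{4/3}\sqrt T)$ for $T\ge d^{10/3}$. Theorem 2 is below that rate because the objective is separable and each class is observed separately.

In one dimension, Carpentier et al. [9] obtained optimization error $O(1/\sqrt T)$ without logarithms. As reported in [6], Gao and Gao [8] proved cumulative regret $\Theta(\sqrt T)$ for a fixed noisy objective and $\Theta(\sqrt{T\log T})$ for adversarial losses. These are the closest results without spare logarithms that we know. The results for a fixed objective do not apply to our schedulers, whose objectives $f_k(x)-px$ change with the price. Lemmas 1 and 5 address this point.

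### 7.2. Network utility maximization and learning in queues

Learning-NUM [15] combines queue prices with finite-difference gradients and has regret $\tilde O(T^{3/4})$ under noise. Dai and Huang [16] combine Lyapunov drift with bandit convex optimization in non-stationary multi-hop networks. The models of [20,21] have unknown payoffs for job-server assignments, but no continuous choice of size. Fontaine et al. [22] study separable concave allocation with noisy gradient feedback.

### 7.3. Sources of the techniques

Interval elimination, the confidence radius and queue prices were credited where they appear. Bounding the expected amount by which confidence intervals fail follows the analysis of MOSS [10,12]. The proof of Lemma 1 follows the classical fixed-point argument for competitive equilibrium [18]. The rearrangement in Theorem 1 is a self-bounding argument in the spirit of [17]. An additive cost of delay is familiar from stochastic bandits [23]. Theorem 3 uses Assouad's method [19]. To our knowledge, the centered equilibrium, the count in Lemma 5 and the resulting rates are new.

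## 8. Conclusion

The minimax regret of elastic job scheduling has exact order $\min\{K\sqrt T,MT\}$ for $K\ge2$, and exact order $\Gamma(G,T)$ on each contended network. A single policy attains $O(K\sqrt T)$ at all horizons with First-Come-First-Served servers. This answers the question in [1] about the number of classes and also removes the logarithmic factors in $T$. We have not determined the minimax regret of every uncontended graph, or the optimal dependence on $B$, $C$ and $L$.

## Appendix A. Proof of theorems and propositions

### A.1. Proof of Proposition 3

Fix a slot $t$. Let $J_t$ be its set of jobs, and let $W^{(j)}$ be the workload that job $j$ finds at its server. Put
$$\Phi(t)=\tfrac12\sum_mQ_m(t)^2,\qquad \tilde Q_m=Q_m(t)+I_m(t),\qquad H_m=[Q_m(t)-C]^+.$$
Adding the jobs one at a time gives
$$\tfrac12\sum_m\tilde Q_m^2=\Phi(t)+\sum_{j\in J_t}\big(W^{(j)}x_j+x_j^2/2\big).$$
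Since $Q_m(t+1)=[\tilde Q_m-c_m(t)]^+\ge H_m$, we also have
$$\tfrac12\big(\tilde Q_m^2-Q_m(t+1)^2\big)\ge c_m(t)Q_m(t+1)\ge c_m(t)H_m.$$
Together with $|J_t|\le KC$, these imply
$$\sum_{j\in J_t}W^{(j)}x_j\ge\Phi(t+1)-\Phi(t)+\sum_mc_m(t)H_m-KCB^2/2.\tag{5}$$

Let $\omega_m=\sum_ka_k(t)\alpha_{km}\bar u_k$. As $a_k(t)\le C\le C\lambda_k$, Lemma 1(a) gives $\omega_m\le C\mu_m\le C^2$. Both $\sum_m\omega_m$ and $\sum_mI_m(t)$ are at most $KCB$.

The routing rule ensures $W^{(j)}\le\tilde Q_m\le H_m+C+I_m(t)$ for every $m\in S_{k_j}$. Averaging over $m$ with weights $\alpha_{k_jm}$ yields
$$\sum_{j\in J_t}W^{(j)}\bar u_{k_j}\le\sum_m\omega_m\big(H_m+C+I_m(t)\big)\le\sum_m\omega_mH_m+2KC^3B.\tag{6}$$

The variable $H_m$ is independent of $(a(t),c(t))$, so Lemma 1(a) gives $\mathbb E[(\omega_m-c_m(t))H_m]\le0$. Subtracting (5) from (6),
$$\mathbb E\sum_{j\in J_t}W^{(j)}(\bar u_{k_j}-x_j)\le\mathbb E[\Phi(t)-\Phi(t+1)]+KBC(B+2C^2).$$
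Multiply by $L/\sqrt t$ and sum over $t\le T$. The terms in $\Phi$ have a nonpositive sum, because $\Phi(1)=0$, $\Phi\ge0$ and the weights decrease. Thus
$$\mathbb E\sum_jp_j(\bar u_{k_j}-x_j)\le2LBC(B+2C^2)K\sqrt T.$$
By Lemmas 1(b) and 4(a), replacing $\bar u$ by $u$ adds at most $\frac12(1+B)KCT\varepsilon=\frac12(1+B)C^{3/2}K\sqrt T$. The total is at most $4C_1K\sqrt T$. □

### A.2. Proof of Theorem 3

*Pairing the classes.* Let $G$ be contended, with $M'$ non-isolated servers, and put $n_0=\lceil\sqrt T\rceil$. Replace each non-isolated server by $2n_0$ copies. By Hall's theorem, some matching covers two copies of each of these servers. Enlarge it to a maximum matching along augmenting paths, which keeps covered vertices covered. By König's theorem, the size of the maximum matching is
$$\min_A\{K-|A|+2n_0|S(A)|\}\ge\Gamma(G,T)/\sqrt T.$$
Group the classes matched to server $m$ into $n_m$ pairs, leaving out at most one class. Then $1\le n_m\le n_0$ and $\sum_mn_m\ge\Gamma(G,T)/(3\sqrt T)$.

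*The instances.* Let $a_k(t)=c_m(t)=1$ and $\delta=1/(10\sqrt T)$. Unpaired classes have utility zero. Each pair $e=(k,k')$ at server $m$ has a sign $v_e\in\{-1,1\}$. Set
$$\theta_k=\frac1{2n_m}+v_e\delta,\qquad \theta_{k'}=\frac1{2n_m}-v_e\delta.$$
Every paired class $k$ has utility $f_k(x)=L_0\min\{x,\theta_k\}$. Since $n_m\le2\sqrt T$, all thresholds lie in $[\delta,1]$. The noise has density $\phi(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

*Reduction to testing.* The thresholds at each non-isolated server sum to one. A policy that knows them therefore earns $L_0M'T$.

For any policy, let $x_{kt}$ be the size of the class-$k$ job of slot $t$. Let $y_{kt}=x_{kt}$ if that job completes by slot $T$, and $y_{kt}=0$ otherwise. With sums over paired classes, $\sum_{k,t}y_{kt}\le M'T=\sum_{k,t}\theta_k$. Since $2\min\{y,\theta\}=y+\theta-|y-\theta|$, the regret is at least
$$\frac{L_0}2\,\mathbb E\sum_{k,t}|y_{kt}-\theta_k|.\tag{7}$$
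For the first class $k$ of a pair $e$ at server $m$, read $x_{kt}\ge1/(2n_m)$ as the guess $v_e=1$, and any other size as the guess $v_e=-1$. A wrong guess gives $|y_{kt}-\theta_k|\ge\delta$, whether or not the job completes.

*The testing bound.* Fix an admissible policy and its random seed. List all $KT$ values $f_k(x_{kt})+\xi_{kt}$ in order of dispatch, including those that never return. Each size is a function of the earlier entries, and this function does not depend on the signs.

The function $\sqrt\phi$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt\phi)'\|_2^2=\pi^2/4$. Hence
$$\int\sqrt{\phi(z)\phi(z-s)}\,dz=1-\tfrac12\big\|\sqrt\phi-\sqrt{\phi(\cdot-s)}\big\|_2^2\ge1-\pi^2s^2/8.$$
Flipping one sign shifts the conditional laws of $2T$ entries by at most $2\delta$ each, and leaves the other conditional laws unchanged. Integrate the entries out from last to first. The Hellinger affinity of the two laws of the list is then at least
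$$(1-\pi^2\delta^2/2)^{2T}\ge1-\pi^2/100.$$
Their total variation distance is therefore at most $\sqrt{2\pi^2/100}<1/2$.

With independent uniform signs, each guess is thus wrong with probability at least $1/4$. By (7), the average regret is at least
$$\frac{L_0}2\cdot\frac{\delta T}4\sum_mn_m\ge\frac{L_0}{240}\Gamma(G,T).$$
This proves (a).

*General graphs.* As long as some set $S'$ violates Definition 2, delete the fewer than $2|S'|$ schedulers adjacent to it. The servers of $S'$ become isolated, so at most $2M$ schedulers are deleted in total. The remaining graph $G'$ is contended. Its schedulers keep their neighborhoods, so $\Gamma(G,T)\le\Gamma(G',T)+2M\sqrt T$. Treat the deleted classes as unpaired and apply the construction above to $G'$. This proves (b). □

## Appendix B. Proof of lemmas

### B.1. Proof of Lemma 1

We first show that the $\varepsilon$-center is continuous in the price. Put $\eta=B|q-q'|$, so that $|\gamma_q-\gamma_{q'}|\le\eta$. Suppose $\gamma_q(x)\le\varepsilon$, and move $x$ a fraction $\eta/(\varepsilon+\eta)$ of the way to a minimizer of $\gamma_{q'}$. By convexity, the new point has $\gamma_{q'}\le\varepsilon$. The same holds with $q$ and $q'$ exchanged. So the two intervals are within Hausdorff distance $B\eta/\varepsilon$.

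For $\nu\in[0,2L]^M$ and a routing $\alpha$, define the loads $\ell_m=\sum_k\lambda_k\alpha_{km}u_k$. They are continuous in $(\nu,\alpha)$. Map $(\nu,\alpha)$ to the set of pairs $(\nu',\alpha')$ such that

- $\nu'$ maximizes $\sum_m\nu'_m(\ell_m-\mu_m)$ over $[0,2L]^M$, and
- $\alpha'$ minimizes $\sum_{k,m}\alpha'_{km}\nu_m$ over routings.

This correspondence acts on a compact convex set, has nonempty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point. At that point,
$$\alpha_{km}>0\Rightarrow\nu_m=q_k,\qquad \nu_m<2L\Rightarrow\ell_m\le\mu_m,\qquad \nu_m>0\Rightarrow\ell_m\ge\mu_m.$$

If $\nu_m<2L$, then (a) follows from the second implication. If $\nu_m=2L$, every class with $\alpha_{km}>0$ has $\bar u_k=0$, so (a) holds again.

If $q_k=2L$, then $\gamma^k_{q_k}(0)=0$ and $\gamma^k_{q_k}(x)\ge Lx$. Hence $u_k\le\varepsilon/(2L)$, which proves (b).

Finally, $\sum_m\nu_m\mu_m\le\sum_m\nu_m\ell_m=\sum_k\lambda_kq_ku_k$. Together with $f_k^*(q_k)+q_ku_k\le f_k(u_k)+\varepsilon$, this proves (c). □

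### B.2. Proof of Lemma 2

Let $n\le i$ be a power of two. Starting a block of length $n$ requires $n$ jobs of its size, and different blocks of length $n$ have different sizes. So at most $i/n$ such blocks start before job $i$. Number them in starting order and fix one number.

Let $\chi_j$ indicate that job $j$ of the class belongs to the block with that number. Condition on all arrivals, all services, and the noise of the other classes. Then $\chi_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. By Hoeffding's lemma, for every real $\theta$ the process
$$\exp\Big(\theta\sum_{j\le j'}\chi_j\xi_j-\frac{\theta^2C^2}2\sum_{j\le j'}\chi_j\Big),\qquad j'=0,1,\dots,$$
is a supermartingale. Consider the event that the block is full before job $i$ and its mean noise exceeds $\rho_i(n)+z$ in absolute value. By Markov's inequality, for $z\ge0$ this event has probability at most
$$2\exp\Big(-\frac{n(\rho_i(n)+z)^2}{2C^2}\Big)\le2\Big(\frac n{ei}\Big)^2e^{-nz^2/(2C^2)}.$$
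Take a union bound and integrate over $z\ge0$. With sums over powers of two $n\le i$,
$$\mathbb EZ_i\le\sum_n\frac in\cdot2\Big(\frac n{ei}\Big)^2C\sqrt{\frac\pi{2n}}=\frac{\sqrt{2\pi}\,C}{e^2i}\sum_n\sqrt n\le\frac{2C}{\sqrt i}.\qquad\square$$

### B.3. Proof of Lemma 3

Write $Z=Z_i$ and $\varphi(z)=f(z)-pz$. Let $x^\circ$ maximize $\varphi$, and put $\varphi^*=\varphi(x^\circ)$. By (2),
$$LB(z)-Z\le\varphi(z)\le UB(z)+Z\qquad\text{for all }z.$$
Let $\beta$ be the final value of $LB(b)$.

*Part (a).* If $x^\circ$ lies in the final interval, take $y=x^\circ$.

Otherwise, consider the cut that removes $x^\circ$, and let $h'$ be its spacing. Its point $z$ lies strictly between $x^\circ$ and $b$, with $|z-b|\ge h'$ and $|z-x^\circ|\le5h'$. Since $UB(z)<LB(b)$, we have $\varphi(z)-\varphi(b)\le2Z$. Concavity then gives $\varphi^*-\varphi(z)\le10Z$. As $LB(b)$ never decreases,
$$\beta\ge UB(z)\ge\varphi^*-11Z.\tag{8}$$
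Take $y$ to be the final point $b$. Then $\varphi(y)\ge\beta-Z\ge\varphi^*-12Z$.

In both cases $y$ lies in the final interval $[l,r]$, so $|x-y|\le6h$.

*Part (b).* The function $\varphi$ is $L$-Lipschitz. If the search stops with $r-l\le B/\sqrt i$, then (b) follows from $|x-y|\le r-l$ and $\gamma_p(y)\le12Z$.

Otherwise, $LB(z)\le\beta\le UB(z)$ for all $z\in P$. We may assume $\operatorname{rad}_i(x)<\infty$. Since $x$ has the largest radius in $P$,
$$|\varphi(z)-\beta|\le\eta:=2\operatorname{rad}_i(x)+Z\qquad\text{for all }z\in P.$$
If $x^\circ$ was removed, (8) gives $\gamma_p(x)\le\eta+11Z$, which suffices.

Suppose now that $x^\circ\in[l,r]$. By symmetry, assume that it lies in the left half, so $x^\circ\le r-2h$. Let $z$ be the smallest point of $P$ with $z\ge x^\circ$. Then $z-x^\circ\le h$ and $z+h\in P$. Concavity gives
$$\varphi^*-\varphi(z)\le\varphi(z)-\varphi(z+h)\le2\eta.$$
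Hence $\gamma_p(x)\le4\eta=8\operatorname{rad}_i(x)+4Z$. □

### B.4. Proof of Lemma 5

Write $g=\gamma_q$ and $\{g\le\varepsilon\}=[u-w,u+w]$. Let $x_0$ be the largest minimizer of $g$. The grids are nested, so for any $d>0$ the union of the grids $h\mathbb Z$ with $h\in\mathcal H$ and $h\ge d$ is a single grid of spacing at least $d$.

For each $x\in X_\Delta$, fix $p,h,y$ satisfying (3). By (1),
$$g(x)-g(y)+(p-q)(x-y)\ge\Delta/2.$$
So one of the following two cases holds.

*Case 1: $g(x)-g(y)\ge\Delta/4$.* Suppose $y<x$; the other order is symmetric. Then $x>x_0$, and $g$ increases strictly from zero on $[x_0,B]$. Put $n=\lfloor8g(x)/\Delta\rfloor\in\{2,\dots,32\}$. Let $s_{n-1}<s_n\le x$ be the points of $[x_0,B]$ at which $g$ equals $(n-1)\Delta/8$ and $n\Delta/8$. Put $d_n=s_n-s_{n-1}$.

Since $g(y)<(n-1)\Delta/8$, we have $y<s_{n-1}$, and so $h\ge d_n/6$. Convexity gives
$$\frac\Delta8>g(x)-g(s_n)\ge\frac{x-s_n}{d_n}\cdot\frac\Delta8.$$
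Thus $x$ lies in $[s_n,s_n+d_n)$, on a fixed grid of spacing at least $d_n/6$. There are at most six such points for each $n$. Counting both orders, Case 1 contains at most $2\cdot31\cdot6=372$ points.

*Case 2: $(p-q)(x-y)\ge\Delta/4$.* Then
$$|p-q|\,h\ge\Delta/24.\tag{9}$$
By (1) and (3),
$$|p-q|\,|x-u|=|\gamma_p(x)-\gamma_p(u)-g(x)+g(u)|\le5\Delta.$$
Hence $|x-u|\le120h$, and each spacing $h$ accounts for at most $241$ points. It remains to restrict the spacings.

Both $u-w$ and $u+w$ satisfy $g\le\varepsilon$. Choose $v$ among them so that $(p-q)(u-v)=|p-q|w$. By (1),
$$|p-q|\,w=\gamma_p(u)-\gamma_p(v)-g(u)+g(v)\le2\Delta+\varepsilon\le3\Delta.$$
Also $|p-q|\le2L$. With (9), these bounds give
$$h\ge h_0:=\max\Big\{\frac w{72},\ \frac\Delta{48L}\Big\}.$$

By convexity, the point $x_0+\frac{\varepsilon}{4\Delta}(x-x_0)$ satisfies $g\le\varepsilon$. It is therefore within $2w$ of $x_0$. So $|x-x_0|\le8w\Delta/\varepsilon$, and
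$$|x-u|\le h_1:=\min\{9w\Delta/\varepsilon,\ B\}.$$
All spacings $h>h_1$ together thus account for at most two points. The number of spacings in $\mathcal H\cap[h_0,h_1]$ is at most
$$1+\log_2\min\{648\Delta/\varepsilon,\ 48\Lambda/\Delta\}.$$
Adding the two cases proves the lemma. □

## References

[1] X. Fu, E. Modiano, Elastic job scheduling with unknown utility functions, Perform. Eval. 152 (2021) 102229.

[2] H. Zhang, L. Stafman, A. Or, M. Freedman, SLAQ: Quality-driven scheduling for distributed machine learning, in: Symposium on Cloud Computing, 2017.

[3] A. Agarwal, D.P. Foster, D. Hsu, S.M. Kakade, A. Rakhlin, Stochastic convex optimization with bandit feedback, SIAM J. Optim. 23 (1) (2013) 213–240.

[4] H. Fokkema, D. van der Hoeven, T. Lattimore, J.J. Mayo, Online Newton method for bandit convex optimisation, 2024, arXiv:2406.06506.

[5] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff, Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret, 2026, arXiv:2611.33531.

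[6] L. He, L. Zhang, Efficient algorithms for bandit convex optimization on general convex bodies, 2026, arXiv:2612.04942.

[7] N. Rajaraman, Y. Han, The price of hidden curvature: Improved lower bounds for bandit convex optimization, 2026, arXiv:2607.18652.

[8] A. Gao, W. Gao, The minimax regret of convex bandits on an interval, 2026 (cited as reported in [6]).

[9] A. Carpentier, C. Rouyer, A. Tsybakov, A. Akhavan, Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension, 2026, arXiv:2607.12938.

[10] J.-Y. Audibert, S. Bubeck, Minimax policies for adversarial and stochastic bandits, in: COLT, 2009.

[11] R. Degenne, V. Perchet, Anytime optimal algorithms in stochastic multi-armed bandits, in: ICML, 2016.

[12] T. Lattimore, C. Szepesvári, Bandit Algorithms, Cambridge University Press, 2020.

[13] S.H. Low, D.E. Lapsley, Optimization flow control I: Basic algorithm and convergence, IEEE/ACM Trans. Netw. 7 (6) (1999) 861–874.

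[14] M.J. Neely, Stochastic Network Optimization with Application to Communication and Queueing Systems, Morgan & Claypool, 2010.

[15] X. Fu, E. Modiano, Learning-NUM: Network utility maximization with unknown utility functions and queueing delay, in: ACM MobiHoc, 2021.

[16] Y. Dai, L. Huang, Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks, 2024, arXiv:2408.16215.

[17] J. Zimmert, Y. Seldin, Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits, J. Mach. Learn. Res. 22 (2021).

[18] K.J. Arrow, G. Debreu, Existence of an equilibrium for a competitive economy, Econometrica 22 (3) (1954) 265–290.

[19] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[20] W.-K. Hsu, J. Xu, X. Lin, M.R. Bell, Integrated online learning and adaptive control in queueing systems with uncertain payoffs, Oper. Res. 70 (2022).

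[21] X. Fu, E. Modiano, Joint learning and control in stochastic queueing networks with unknown utilities, Proc. ACM Meas. Anal. Comput. Syst. (2022), doi:10.1145/3570619.

[22] X. Fontaine, S. Mannor, V. Perchet, An adaptive stochastic optimization algorithm for resource allocation, 2019, arXiv:1902.04376.

[23] P. Joulani, A. György, C. Szepesvári, Online learning under delayed feedback, in: ICML, 2013.
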